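# The exact dimension-free energy cost of predefined-time convergence for contractive generalized monotone inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inclusions $0\in F(z)+G(z)$ whose forward–backward operator is a contraction with constant $c\in(0,1)$. Tran recently showed that a rescaled forward–backward flow reaches the solution $z^*$ by any predefined time $T_p$. We determine the least energy $\int_0^{T_p}\|\dot z\|^2dt$ needed for this task by methods that observe the operator only near their own trajectory. In the worst case over operators and dimensions, it is exactly
$$\frac{\operatorname{artanh}c}{c}\cdot\frac{\|z_0-z^*\|^2}{T_p}.$$
The lower bound allows randomization, memory, derivatives of every order and parallel probes. It is approached in dimension polylogarithmic in $1/(1-c)$. Browder's curve with a hyperbolic time schedule attains the bound, and an explicit anchored system comes arbitrarily close. The forward Euler scheme of that system converges linearly with nearly optimal total movement. In contrast, every scalar rescaling of the forward–backward flow needs the factor $1/(1-c^2)$ on a planar example.

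## 1. Introduction

Throughout, $\mathscr H$ is a finite-dimensional real Hilbert space. Given $F:\mathscr H\to2^{\mathscr H}$ and $G:\mathscr H\to\mathscr H$, we seek $z^*$ with
$$0\in F(z^*)+G(z^*).\tag{1}$$
Composite optimization and variational inequalities are special cases. Under the generalized monotonicity assumption of Section 2, the operator $B=J_{\gamma F}\circ(Id-\gamma G)$ is a contraction with constant $c<1$ and fixed point $z^*$. We write $\Phi=Id-B$.

Finite-time stability [2] and fixed-time stability [3] have led to dynamical systems that solve such problems exactly in bounded time; see [4]. Tran [1] considers
$$\dot z=-\frac{K_p}{T_p}\,\omega(z)\,\Phi(z),\tag{2}$$
where $\omega$ is a sum of three powers of $\|\Phi(z)\|$. For suitable parameters, which depend on the problem only through $c$, every trajectory reaches $z^*$ by the time $T_p$ [1, Theorem 3.5].

Since $T_p$ is arbitrary, the settling time itself cannot be improved. What can be improved is the effort spent to meet the deadline. Sharp lower bounds under limited control authority are among the difficulties discussed in the survey [5], and gain budgets for prescribed-time regulation are studied in [6]. Problem (1) has the additional feature that the target is unknown and must be discovered on the way.

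The closest earlier results we know concern trajectory length. Gupta, Balakrishnan and Ramdas [7] bound the length of gradient flow and gradient descent, relative to the initial distance, in terms of the condition number $\kappa$. Their bounds are $O(\sqrt\kappa)$ for strongly convex functions and $\Theta(\sqrt{\log\kappa})$ for quadratics in high dimension. Their lower bounds concern those two algorithms only. Lower bounds over all algorithms for contractions count evaluations [8, 9], and so do not constrain a system that observes the operator continuously.

Put
$$a=\operatorname{artanh}c,\qquad \Lambda(c)=\frac ac=\frac1{2c}\ln\frac{1+c}{1-c}.$$
Our contributions are the following.

1. For every $c\in(0,1)$, we prove that $\Lambda(c)$ is the optimal dimension-free energy constant among methods that use local information. The main work is the lower bound, Theorem 3.4.
2. We give an explicit anchored system, and its Euler scheme, whose costs are arbitrarily close to optimal.
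3. We show that no gain in (2) achieves a constant below $1/(1-c^2)$ when $\dim\mathscr H\ge2$. As $c\to1$, the optimal constant is asymptotic to half the logarithm of this one.

Several ingredients are borrowed. The optimal curve is Browder's [10], and its discretization is a Halpern iteration [11]. Geometrically decaying anchors appear in [8], continuous-time anchoring in [12], and gains that blow up at the deadline in [13]. Hiding a chain of random directions from parallel queries goes back to Nemirovski [14]. Our two bounds also resemble the lion's radial strategy and Besicovitch's perpendicular escape in the lion-and-man game [15]; see [16] for quantitative versions. To our knowledge, the energy inequality and the contractions that match it are new.

Section 2 fixes the setting, and Section 3 proves the two bounds. Section 4 treats discretization. Sections 5 and 6 give applications and an illustration, and Section 7 concludes.

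## 2. Preliminaries

### 2.1. Notions on operators

An operator $F$ is *$\eta$-monotone*, where $\eta\in\mathbb R$, if $\langle x-y,u-w\rangle\ge\eta\|x-y\|^2$ for all $u\in F(x)$ and $w\in F(y)$. Its resolvent is $J_{\gamma F}=(Id+\gamma F)^{-1}$. The standing assumption of [1] is:

**(A)** $F$ is maximal $\eta_F$-monotone, $G$ is $\eta_G$-monotone and $L$-Lipschitz, and $\gamma>0$ satisfies $1+\gamma\eta_F>0$ and $2(\eta_F+\eta_G)+\gamma(\eta_F^2-L^2)>0$.

Under (A), the operator $B$ is a contraction [1, Lemma 2.9]. Fix $c\in(0,1)$, and let $\mathcal B_c$ be the set of all $c$-Lipschitz maps $\mathscr H\to\mathscr H$. Because $\eta_G$ may be negative, the converse also holds.

**Lemma 2.1.** *Every $B\in\mathcal B_c$ is the forward–backward operator of an inclusion satisfying (A), with $F$ and $\gamma$ independent of $B$.*

*Proof.* Take $p>4c/(1-c^2)$, $\gamma=1$, $F=(p-1)Id$ and $G=Id-pB$. Then $J_F\circ(Id-G)=B$. With $\eta_F=p-1$, $\eta_G=1-pc$ and $L=1+pc$, the two expressions in (A) equal $p$ and $p^2(1-c^2)-4pc$. Both are positive. ∎

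We therefore work with $\mathcal B_c$. We use two classical results.

**Lemma 2.2** (Kirszbraun [17]). *A $c$-Lipschitz map from a subset of a Euclidean space $V$ into $V$ has a $c$-Lipschitz extension $V\to V$.*

**Lemma 2.3** (Hoeffding [18]). *If $e$ is uniform on $\{\pm N^{-1/2}\}^N$ and $\|x\|\le\ell$, then $\mathbb P(|\langle x,e\rangle|>r)\le2\exp(-Nr^2/(2\ell^2))$ for $r>0$.*

### 2.2. Local methods and their cost

Fix $z_0\in\mathscr H$ and $T_p>0$.

**Definition 2.4.** A *local method with $M$ probes* assigns to each $B\in\mathcal B_c$ a continuous curve $Z=(z^1,\dots,z^M):[0,T_p]\to\mathscr H^M$ with all $z^i(0)=z_0$, subject to the following condition.

**(L)** If $\tilde B\in\mathcal B_c$ agrees with $B$ on an open set containing all the arcs $z^i([0,t])$, then the curve assigned to $\tilde B$ coincides with $Z$ on $[0,t]$.

The *output* is $z^1(T_p)$. A *randomized* local method is a local method drawn at random, independently of $B$, with measurable costs and output.

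We give $\mathscr H^M$ the norm $\max_i\|z^i\|$ and write $\operatorname{Len}(Z)$ for the length of $Z$. The *energy* is
$$\mathcal E(Z)=\int_0^{T_p}\max_i\|\dot z^i(t)\|^2\,dt,$$
or $+\infty$ if $Z$ is not absolutely continuous. Thus only the fastest probe is charged at each instant. By the Cauchy–Schwarz inequality,
$$\operatorname{Len}(Z)^2\le T_p\,\mathcal E(Z).\tag{3}$$

**Remark 2.5.** The definition covers every well-posed system that reads $B$, or any derivatives it has, at the probes. Clocks, inertia and internal states are unrestricted. Some locality is necessary, since a method with free remote evaluations could compute $z^*$ first and then move straight to it.

## 3. Energy analysis of predefined-time convergence

### 3.1. An anchored system

For $\varepsilon\in[0,1)$, set
$$\sigma=\varepsilon(1-c^2),\qquad \lambda(t)=\frac1c\tanh\frac{at}{T_p}.$$
Then $\lambda$ increases from $0$ to $1$ on $[0,T_p]$. Consider
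$$\sigma\,\frac{1-\lambda}{\dot\lambda}\,\dot z=-\lambda\,\Phi(z)-(1-\lambda)(z-z_0),\qquad z(0)=z_0.\tag{4}$$
For $\varepsilon>0$ this is an explicit time-varying differential equation. For $\varepsilon=0$ it is Browder's equation $z=(1-\lambda)z_0+\lambda B(z)$.

**Theorem 3.1.** *Let $B\in\mathcal B_c$ and $\varepsilon\in[0,1)$. Then (4) has a unique solution on $[0,T_p)$, and $z(t)\to z^*$ as $t\to T_p$. It defines a local method with one probe, and*
$$\mathcal E(z)\le\frac{\Lambda(c)}{1-\varepsilon}\cdot\frac{\|z_0-z^*\|^2}{T_p}.$$

*Proof.* Translate so that $z_0=0$. Use $\lambda$ as the independent variable, denote its derivatives by primes, and put $b=B(z)$. Equation (4) becomes
$$\lambda b=z+\sigma(1-\lambda)z'.\tag{5}$$

If $\sigma=0$, the contraction principle gives a unique solution, which is bounded and Lipschitz in $\lambda$. If $\sigma>0$, the right-hand side of the differential equation is Lipschitz in $z$. Hence there is a unique solution on $[0,1)$, with $z'$ locally Lipschitz and $z'(0)=0$. This solution is bounded, because $\langle z,\lambda B(z)-z\rangle<0$ when $\|z\|>\|B(0)\|/(1-c)$.

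Almost everywhere we have $\|b'\|\le c\|z'\|$, and so
$$\|(\lambda b)'\|^2=(\lambda\|b\|^2)'+\lambda^2\|b'\|^2\le(\lambda\|b\|^2)'+c^2\lambda^2\|z'\|^2.$$
For $\sigma>0$, equation (5) gives $(\lambda b)'=(1-\sigma)z'+\sigma(1-\lambda)z''$. Squaring and dropping the term in $\|z''\|^2$, we get
$$\|(\lambda b)'\|^2\ge(1-\sigma)\|z'\|^2+\sigma(1-\sigma)\big((1-\lambda)\|z'\|^2\big)'.$$
For $\sigma=0$ this holds with equality and without the last term.

Now $1-\sigma-c^2\lambda^2\ge(1-\varepsilon)(1-c^2\lambda^2)$. Combining the two estimates and integrating yields
$$(1-\varepsilon)\int_0^\lambda(1-c^2u^2)\|z'(u)\|^2du+\sigma(1-\sigma)(1-\lambda)\|z'(\lambda)\|^2\le\lambda\|b(\lambda)\|^2.\tag{6}$$
The right-hand side is bounded. Thus $z'\in L^2(0,1)$, and $z$ has a limit at $\lambda=1$. By (5) and (6), $\|\lambda b-z\|=O(\sqrt{1-\lambda})$, so this limit is $z^*$. In particular, the right-hand side of (6) tends to $\|z^*\|^2$.

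Since $\dot\lambda=\Lambda(c)(1-c^2\lambda^2)/T_p$, we obtain
$$\mathcal E(z)=\frac{\Lambda(c)}{T_p}\int_0^1(1-c^2u^2)\|z'(u)\|^2du\le\frac{\Lambda(c)\|z^*\|^2}{(1-\varepsilon)T_p}.$$
Condition (L) follows from uniqueness. ∎

By (3), the trajectory stays within $\sqrt{\Lambda(c)/(1-\varepsilon)}\,\|z_0-z^*\|$ of $z^*$. So the system also satisfies a Lyapunov-type stability estimate.

### 3.2. A family of hard contractions

We construct a polygon that turns into a new orthogonal direction at each vertex. We then construct a contraction that conceals each turn until a probe has advanced far enough.

Fix $n\ge1$ and orthonormal vectors $e_1,\dots,e_n$. Let $V_k=\operatorname{span}(e_1,\dots,e_k)$, with orthogonal projection $P_k$. Put
$$h=\frac an,\qquad s=\frac{\sinh h}{c},\qquad \lambda_k=\frac{\tanh kh}{c}\quad(0\le k\le n).$$
Thus $\lambda_0=0$ and $\lambda_n=1$. Let $m_0=0$, and for $1\le k\le n$ let
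$$m_k=\cosh((k-1)h)\cosh(kh),\qquad \alpha_k=\sqrt{m_k^2-m_{k-1}^2}.$$
For $0\le k\le n$, define
$$v_k=\sum_{j\le k}\alpha_je_j,\qquad q_k=\sum_{j\le k}\lambda_{j-1}\alpha_je_j,\qquad y_k=\lambda_kv_k-q_k,\qquad \psi_k(x)=\langle v_k,x-y_k\rangle.$$
Note that $\|v_k\|=m_k$. For $1\le k<n$, define
$$g_k=\frac{\alpha_{k+1}(1-c\lambda_{k+1})}{c(\lambda_{k+1}-\lambda_{k-1})},\qquad H_k=\{x\in\mathscr H:\ \psi_k(x)\le g_k\langle e_{k+1},x\rangle\}.$$

**Lemma 3.2.** *For $1\le k\le n$:*

- (a) *$y_k-y_{k-1}=(\lambda_k-\lambda_{k-1})v_k$, and this vector has norm $s$.*
- (b) *$\|q_k\|=c\lambda_{k-1}\lambda_km_k$.*
- (c) *$\|y_n\|^2=ns\cosh h$.*
- (d) *$\psi_k(x)=\psi_{k-1}(x)+\alpha_k\langle e_k,x\rangle-sm_k$. Moreover, $\psi_k(0)\le-sm_k$ and $\psi_k(y_n)\ge0$.*
- (e) *$0<g_k\le\sqrt n\,m_k$ if $k<n$.*

*Proof.* (a) The definitions give $y_{k-1}=\lambda_{k-1}v_k-q_k$. The subtraction formula for $\tanh$ gives $\lambda_k-\lambda_{k-1}=s/m_k$.

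(b) The claim is that $c\|q_k\|=\sinh((k-1)h)\sinh(kh)$. This holds for $k=1$. It follows for all $k$ from
$$c^2\big(\|q_{k+1}\|^2-\|q_k\|^2\big)=c^2\lambda_k^2(m_{k+1}^2-m_k^2)=\sinh^2(kh)\big[\sinh^2((k+1)h)-\sinh^2((k-1)h)\big].$$

(c) We have $\|y_1\|^2/\lambda_1=s\cosh h$. For $k\ge2$, expand $\|\lambda v_k-q_k\|^2/\lambda$ at $\lambda=\lambda_k$ and at $\lambda=\lambda_{k-1}$. By (b),
$$\frac{\|y_k\|^2}{\lambda_k}-\frac{\|y_{k-1}\|^2}{\lambda_{k-1}}=(\lambda_k-\lambda_{k-1})\,m_k^2\,(1-c^2\lambda_{k-1}\lambda_k)=s\cosh h.$$
Now sum over $k$.

(d) By (a), $\psi_k(x)=\langle v_k,x-y_{k-1}\rangle-sm_k$. Since $e_k\perp y_{k-1}$, this is the stated recursion, and the recursion gives the bound at $0$. Also $\langle v_k,v_j\rangle=m_k^2$ for $j\ge k$, so (a) gives $\psi_k(y_n)=(1-\lambda_k)m_k^2\ge0$.

(e) Put $u=c\lambda_{k-1}$ and $w=c\lambda_{k+1}$. Then $\alpha_{k+1}^2/m_k^2=(w^2-u^2)/(1-w^2)$. The mean value theorem gives $w-u\ge2h(1-w^2)$. Since $u+w\le2c$ and $c\le a$,
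$$\frac{g_k^2}{m_k^2}=\frac{(w+u)(1-w)}{(w-u)(1+w)}\le\frac ch\le n.\qquad∎$$

**Proposition 3.3.** *There are $B_1,\dots,B_n\in\mathcal B_c$ such that $B_k$ depends only on $e_1,\dots,e_k$, and*
$$B_{k+1}=B_k\ \text{ on }H_k\quad(1\le k<n),\qquad B_n(y_n)=y_n.$$

*Proof.* Put $b_k=y_k/\lambda_k$. We construct $c$-Lipschitz maps $A_k:V_k\to V_k$ satisfying
$$A_k(y_k)=b_k,\qquad \langle q_k,A_k(x)-b_k\rangle\ge c^2\lambda_{k-1}\lambda_k\,\psi_k(x)\quad(x\in V_k).\tag{7}$$
We then set $B_k=A_k\circ P_k+c(Id-P_k)$, which belongs to $\mathcal B_c$. Each $A_k$ is chosen once and for all in the coordinates $e_1,\dots,e_k$. This gives the asserted dependence.

Take $A_1\equiv b_1$. Then (7) holds because $q_1=0$ and $\lambda_0=0$.

Suppose $A_k$ has been constructed, with $k<n$. Put $d=q_{k+1}/(\lambda_k\lambda_{k+1})$. Lemma 3.2(b) gives $\|d\|=c\|v_{k+1}\|$. For $x\in V_{k+1}$, write $\xi=\langle e_{k+1},x\rangle$ and
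$$S(x)=\langle d,B_k(x)-b_k\rangle-c^2\langle v_{k+1},x-y_k\rangle.$$
Using $q_{k+1}=q_k+\lambda_k\alpha_{k+1}e_{k+1}$ and (7), we find
$$S(x)\ge c^2\frac{\lambda_{k-1}}{\lambda_{k+1}}\psi_k(x)+\frac{c\,\alpha_{k+1}\xi}{\lambda_{k+1}}-c^2\psi_k(x)-c^2\alpha_{k+1}\xi
=c^2\,\frac{\lambda_{k+1}-\lambda_{k-1}}{\lambda_{k+1}}\big(g_k\xi-\psi_k(x)\big).$$
Hence $S\ge0$ on $H_k\cap V_{k+1}$. For $x$ in this set and $r\ge0$,
$$c^2\|x-y_k-rv_{k+1}\|^2-\|B_k(x)-b_k-rd\|^2=c^2\|x-y_k\|^2-\|B_k(x)-b_k\|^2+2rS(x)\ge0,$$
because the terms in $r^2$ cancel and $B_k(y_k)=b_k$.

Consider the map that equals $B_k$ on $H_k\cap V_{k+1}$ and sends $y_k+rv_{k+1}$ to $b_k+rd$ for all $r\ge0$. By the last inequality, it is well defined and $c$-Lipschitz. Let $A_{k+1}$ be an extension to $V_{k+1}$ given by Lemma 2.2. Membership in $H_k$ depends only on $P_{k+1}x$, so $B_{k+1}=B_k$ on $H_k$.

It remains to check (7) for $k+1$. We have
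$$b_k=v_{k+1}-q_{k+1}/\lambda_k,\qquad b_{k+1}=v_{k+1}-q_{k+1}/\lambda_{k+1}.$$
So the choice $r=\lambda_{k+1}-\lambda_k$ gives $A_{k+1}(y_{k+1})=b_{k+1}$. For every $x\in V_{k+1}$ and $r\ge0$, we therefore have
$$\|A_{k+1}(x)-b_{k+1}-rd\|^2\le c^2\|x-y_{k+1}-rv_{k+1}\|^2.$$
Cancel the terms in $r^2$, divide by $2r$, and let $r\to\infty$. This gives $\langle d,A_{k+1}(x)-b_{k+1}\rangle\ge c^2\psi_{k+1}(x)$, which is (7).

Finally, $b_n=y_n$ because $\lambda_n=1$. ∎

### 3.3. The lower bound

We can now prove the main result. It does not require exact convergence.

**Theorem 3.4.** *Let $R>0$, $M\ge1$, $\varepsilon\in(0,1)$ and $K=(1+\operatorname{artanh}c)/\varepsilon$. Suppose that*
$$\dim\mathscr H\ge33K^4\ln(4MK^4).$$
*Consider a randomized local method with $M$ probes. Assume that, for every $B\in\mathcal B_c$ with $\|z_0-z^*\|=R$, its output is almost surely within $R/(2K^2)$ of $z^*$. Then, for some such $B$,*
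$$\mathbb E\operatorname{Len}(Z)\ge(1-\varepsilon)^3\sqrt{\Lambda(c)}\,R,\qquad \mathbb E\,\mathcal E(Z)\ge(1-\varepsilon)^6\,\Lambda(c)\,\frac{R^2}{T_p}.$$

*Proof.* **Step 1: parameters.** Take $n=\lceil a/\sqrt\varepsilon\,\rceil$. Then $h^2\le\varepsilon$ and $n\le(1+a)/\sqrt\varepsilon$, so $n^4\varepsilon^{-2}\le K^4$. After translating and scaling, we may assume that $z_0=0$ and $R^2=ns\cosh h=\|y_n\|^2$.

Let $\ell=ns$ be the length of the polygon $y_0,\dots,y_n$. Then $\ell\ge R$ and
$$\frac{\ell^2}{R^2}=\Lambda(c)\,\frac{\tanh h}{h}\ge\Lambda(c)\Big(1-\frac\varepsilon3\Big).\tag{8}$$
Put $\eta=\varepsilon s/2$ and $\delta=\eta/\sqrt n$. We have
$$\delta+\eta\le\varepsilon s<s,\qquad \eta\ge\frac{\varepsilon R}{2n}\ge\frac R{2K^2}.\tag{9}$$

Let $N=\lceil32n^3\varepsilon^{-2}\ln(4MK^4)\rceil$. The hypothesis on the dimension provides $n$ mutually orthogonal copies of $\mathbb R^N$ in $\mathscr H$. Choose $e_k$ independently and uniformly from $\{\pm N^{-1/2}\}^N$ in the $k$th copy. The instance is the map $B_n$ of Proposition 3.3.

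There are finitely many instances. By averaging, it suffices to bound the mean length for a deterministic local method that meets the accuracy requirement on all of them.

**Step 2: later directions are not found by chance.** Let $Z^{(k)}$ be the curve assigned to $B_k$, and let $Z=Z^{(n)}$. Let $\Gamma_k$ be the set of probe positions of $Z^{(k)}$ at those times $t$ for which its length on $[0,t]$ is at most $\ell$. Call the choice of $e_1,\dots,e_n$ *good* if
$$|\langle e_j,x\rangle|\le\delta\qquad\text{for all }1\le k<j\le n\text{ and all }x\in\Gamma_k.$$

The set $\Gamma_k$ depends only on $e_1,\dots,e_k$. Put $\rho=\ell/\delta=2n^{3/2}/\varepsilon$. Then $\Gamma_k$ is covered by at most $2M\rho$ closed balls of radius $\delta/2$, whose centers have norm at most $\ell$. Apply Lemma 2.3 to these centers, conditionally on $e_1,\dots,e_k$. The probability that the choice is not good is at most
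$$\frac{n^2}{2}\cdot2M\rho\cdot2e^{-N/(8\rho^2)}\le\frac{n^{7/2}}{\varepsilon K^4}\le\varepsilon.$$

Fix a good choice. We show that $\operatorname{Len}(Z)\ge(1-\varepsilon)\ell$, and for this we may assume that $\operatorname{Len}(Z)\le\ell$.

**Step 3: later directions stay hidden.** For $1\le k\le n$, define
$$f_k(t)=\max_i\frac{\psi_k(z^i(t))}{m_k}.$$
This is a $1$-Lipschitz function of $Z(t)$. By Lemma 3.2(d), (9) and the accuracy requirement,
$$f_k(0)\le-s<-\eta\le f_k(T_p).$$
Let $\tau_k$ be the first time at which $f_k=-\eta$. We claim that, for $k<n$,
$$|\langle e_j,z^i(t)\rangle|\le\delta\qquad(j>k,\ \ 1\le i\le M,\ \ 0\le t\le\tau_k).\tag{10}$$

The maps $B_n$ and $B_k$ agree on the open set $O_k=\bigcap_{j=k}^{n-1}\operatorname{int}H_j$. Let $t^*$ be the first time in $[0,\tau_k]$ at which some probe lies outside $O_k$. If there is no such time, let $t^*=\tau_k$. By (L) and continuity, $Z=Z^{(k)}$ on $[0,t^*]$. The probe positions on this interval therefore lie in $\Gamma_k$, so the bound in (10) holds up to $t^*$.

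Suppose that $t^*<\tau_k$, and let $x$ be any probe position at time $t^*$. Then $\psi_k(x)<-\eta m_k$. For $k\le j<n$, Lemma 3.2(d),(e) and $\alpha_l\le m_l$ give
$$\psi_j(x)-g_j\langle e_{j+1},x\rangle<-\eta m_k-(s-\delta)\sum_{l=k+1}^{j}m_l+\eta m_j\le0.$$
The last inequality is an equality for $j=k$, and it follows from (9) for $j>k$. Thus every probe lies in $O_k$ at time $t^*$, a contradiction. This proves (10).

**Step 4: each edge must be paid for.** Let $1\le k<n$. On $[0,\tau_k]$ we have $f_k<0$. Lemma 3.2(d) and (10) then give
$$f_{k+1}\le\delta-s<-\eta\qquad\text{on }[0,\tau_k].$$
Hence $\tau_{k+1}>\tau_k$, and $f_{k+1}$ increases by at least $s-\delta-\eta\ge(1-\varepsilon)s$ between these two times. Likewise, $f_1$ increases by at least $s-\eta$ on $[0,\tau_1]$. Adding over the $n$ consecutive intervals gives $\operatorname{Len}(Z)\ge(1-\varepsilon)\ell$.

The mean length is therefore at least $(1-\varepsilon)^2\ell$, and (8) gives the first assertion. The second follows from (3) and Jensen's inequality. ∎

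**Corollary 3.5.** *Fix $c\in(0,1)$ and $M\ge1$. Consider local methods with $M$ probes, deterministic or randomized, whose output is $z^*$.*

- (a) *The least $C$ for which the expected energy bound $C\|z_0-z^*\|^2/T_p$ can be guaranteed on $\mathcal B_c$ in every dimension is $\Lambda(c)$.*
- (b) *The corresponding least constant in the length bound $C\|z_0-z^*\|$ is $\sqrt{\Lambda(c)}$.*
- (c) *Suppose that $\|z_0-z^*\|\le R$ and that all speeds are limited to $v_{\max}$. Arrival by time $T_p$ can be guaranteed in every dimension if and only if $T_p\ge\sqrt{\Lambda(c)}\,R/v_{\max}$.*

*Proof.* For the lower bounds, let $\varepsilon\to0$ in Theorem 3.4. For the upper bounds, use Theorem 3.1 with $\varepsilon=0$, together with (3). In (c), traverse the same curve at speed $v_{\max}$, which preserves (L). ∎

### 3.4. Comparison with rescaled forward–backward flows

**Proposition 3.6.** *Let $B\in\mathcal B_c$ and $R=\|z_0-z^*\|$. Let $z$ be absolutely continuous, with $z(0)=z_0$, $z(T_p)=z^*$ and $\dot z=-\mu(t)\Phi(z)$ for some $\mu\ge0$. Then*
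$$\operatorname{Len}(z)\le\frac{R}{\sqrt{1-c^2}}.$$
*If $\dim\mathscr H\ge2$, there is an affine $B\in\mathcal B_c$ with $R>0$ for which equality holds for every such gain $\mu$. For this $B$,*
$$\mathcal E(z)\ge\frac{R^2}{(1-c^2)T_p}.$$

*Proof.* Put $x=z-z^*$. From $\|x-\Phi(z)\|\le c\|x\|$ we get
$$2\langle x,\Phi(z)\rangle\ge(1-c^2)\|x\|^2+\|\Phi(z)\|^2\ge2\sqrt{1-c^2}\,\|x\|\,\|\Phi(z)\|.$$
Hence $-\frac d{dt}\|x\|\ge\sqrt{1-c^2}\,\|\dot z\|$, and integration gives the length bound.

For equality, take $B(z)=z^*+cQ(z-z^*)$. Here $Q$ rotates a plane containing $z_0-z^*$ through the angle $\arccos c$ and fixes its orthogonal complement. Then $x$ stays in this plane, where $\langle x,\Phi(z)\rangle=\|\Phi(z)\|^2=(1-c^2)\|x\|^2$. Both inequalities above become equalities, and (3) gives the energy bound. ∎

Thus no choice of exponents or coefficients in (2) improves on $1/(1-c^2)$. The direction of motion has to change, as it does in (4).

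## 4. Discretization of the anchored system

Let $\varepsilon>0$, and introduce a new time $\tau$ by $1-\lambda=e^{-\sigma\tau}$. Then (4) becomes
$$\frac{d\lambda}{d\tau}=\sigma(1-\lambda),\qquad \frac{dz}{d\tau}=(1-\lambda)z_0+\lambda B(z)-z.$$
Apply the forward Euler method with unit step. After discarding the first step, which leaves $z$ unchanged, we obtain
$$z_k=(1-\theta_k)z_0+\theta_kB(z_{k-1}),\qquad\theta_k=1-(1-\sigma)^k.\tag{11}$$
In [1, Theorem 4.2], the admissible step size depends on the initial point and on the target accuracy. The parameters of (11) depend on neither.

**Theorem 4.1.** *Let $B\in\mathcal B_c$, $0<\varepsilon\le1/2$, $\sigma=\varepsilon(1-c^2)$ and $R=\|z_0-z^*\|$. The iterates (11) satisfy*
$$\|z_k-z^*\|\le(k+1)(1-\sigma)^kR,\qquad\sum_{k\ge1}\|z_k-z_{k-1}\|\le\sqrt{\frac{\Lambda(c)}{1-\varepsilon}}\;R.$$
*Conversely, consider iterations that evaluate $B$ only at their iterates and converge to $z^*$ for all $B\in\mathcal B_c$. No constant below $\sqrt{\Lambda(c)}$ in the second estimate can be achieved by such iterations in every dimension.*

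*Proof.* We have $\|z_k-z^*\|\le c\|z_{k-1}-z^*\|+(1-\sigma)^kR$ and $c\le1-\sigma$. The first estimate follows by induction.

For the second, take $z_0=0$. Put $u_k=B(z_{k-1})$, $D_k=\|z_k-z_{k-1}\|$ and $\Delta_k=\theta_k-\theta_{k-1}$, with $u_0=0$ and $D_0=0$. Since $z_k=\theta_ku_k$,
$$D_k^2=\Delta_k\big(\theta_k\|u_k\|^2-\theta_{k-1}\|u_{k-1}\|^2\big)+\theta_{k-1}\theta_k\|u_k-u_{k-1}\|^2.$$
The last term is at most $c^2\theta_{k-1}\theta_kD_{k-1}^2$. Divide by $\Delta_k$ and sum over $k$. Using $\Delta_{k+1}=(1-\sigma)\Delta_k$ and $u_k\to z^*$, we get
$$\sum_{k\ge1}W_kD_k^2\le R^2,\qquad W_k=\frac{1-\sigma-c^2\theta_k\theta_{k+1}}{\Delta_{k+1}}\ge(1-\varepsilon)\,\frac{1-c^2\theta_k\theta_{k+1}}{\Delta_{k+1}}.$$
Let $a_k=\operatorname{artanh}(c\theta_k)$. Then
$$\frac{\Delta_{k+1}}{1-c^2\theta_k\theta_{k+1}}=\frac{\tanh(a_{k+1}-a_k)}c\le\frac{a_{k+1}-a_k}c.$$
Hence $\sum_k1/W_k\le\Lambda(c)/(1-\varepsilon)$, and the Cauchy–Schwarz inequality gives the second estimate.

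For the converse, place $z_k$ at time $(1-2^{-k})T_p$ and interpolate linearly. This defines a local method of length $\sum_k\|z_k-z_{k-1}\|$, so Corollary 3.5(b) applies. ∎

## 5. Applications

In this section a method may use $F$ without restriction, and condition (L) is imposed on $G$. The *optimal constant* is the dimension-free energy constant, defined as in Corollary 3.5(a).

### 5.1. Application to inclusions with a weakly monotone forward operator

Let $\eta_F>L>0$, and assume only that $G$ is $L$-Lipschitz. Then (A) holds with $\eta_G=-L$ for every $\gamma>0$.

**Proposition 5.1.** *For this class, the optimal constant is exactly*
$$\frac{\eta_F}{2L}\ln\frac{\eta_F+L}{\eta_F-L}.$$
*For every $\gamma$ and every gain that ensures arrival by $T_p$, the constant of system (2) is at least $\eta_F^2/(\eta_F^2-L^2)$.*

*Proof.* Put $c=L/\eta_F$. The inverse of a maximal $\eta_F$-strongly monotone operator is everywhere defined and $1/\eta_F$-Lipschitz [19]. So $F^{-1}\circ(-G)$ belongs to $\mathcal B_c$ and has fixed point $z^*$. Theorem 3.1 gives the upper bound $\Lambda(c)$.

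Conversely, for any $C\in\mathcal B_c$, the pair $F=\eta_FId$, $G=-\eta_FC$ belongs to the class. Observing $G$ is then the same as observing $C$, so Theorem 3.4 gives the lower bound. For this pair,
$$\Phi=\frac{\gamma\eta_F}{1+\gamma\eta_F}(Id-C),$$
and Proposition 3.6 gives the last assertion. ∎

### 5.2. Application to constrained optimization problems

Let $F=\partial\phi$, with $\phi$ proper, convex and lower semicontinuous. Let $G=\nabla f$, where $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and put $\kappa=L/\mu>1$.

For $\gamma=2/(L+\mu)$, the map $B=\operatorname{prox}_{\gamma\phi}\circ(Id-\gamma\nabla f)$ is a contraction with $c=(\kappa-1)/(\kappa+1)$. Theorems 3.1 and 4.1 therefore hold with
$$\Lambda(c)=\frac{\kappa+1}{2(\kappa-1)}\ln\kappa.$$
The maps of Proposition 3.3 need not be gradients, so we claim only the upper bound for this class.

### 5.3. Application to mixed variational inequality problems

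Keep $F=\partial\phi$, and let $G$ be $\mu$-strongly monotone and $L$-Lipschitz, with $\kappa=L/\mu>1$. Classical variational inequalities correspond to indicator functions $\phi$.

The choice $\gamma=\mu/L^2$ gives the contraction constant $\sqrt{1-\kappa^{-2}}$. On the other hand, the class contains $\phi=0$ and $G=\frac{L+\mu}2(Id-C)$ for every $C\in\mathcal B_{(\kappa-1)/(\kappa+1)}$. By Theorems 3.1 and 3.4, the optimal constant lies between
$$\frac{\kappa+1}{2(\kappa-1)}\ln\kappa\qquad\text{and}\qquad\frac{\kappa}{\sqrt{\kappa^2-1}}\operatorname{arcosh}\kappa.$$
The ratio of these bounds tends to $2$ as $\kappa\to\infty$.

## 6. Numerical illustration

The table evaluates the constants of Corollary 3.5 and Proposition 3.6.

| $c$ | $0.5$ | $0.8$ | $0.99$ | $0.9999$ |
|---|---|---|---|---|
| Optimal constant $\Lambda(c)$ | $1.10$ | $1.37$ | $2.67$ | $4.95$ |
| Lower bound $1/(1-c^2)$ for (2) | $1.33$ | $2.78$ | $50.25$ | $5000.25$ |

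**Example 6.1.** For $c=4/5$ and $n=2$, a hard operator can be written explicitly. Let $e\perp e_1$ be the hidden unit vector, and write $x_1=\langle x,e_1\rangle$. After scaling, the operator is
$$B(x)=8e_1+\tfrac45(x-x_1e_1)+\tfrac4{25}\max\{0,\ 3(x_1-5)-\langle x,e\rangle\}\,e.$$
Its fixed point is $8e_1+4e$. A probe that starts at $0$ and moves orthogonally to $e$ learns nothing about $e$ until $x_1=5$. It is then still at distance at least $5$ from the solution.

The squared ratio of length to initial distance is therefore at least $100/80=1.25$. With $n$ edges, the ratio in (8) is $(n/c)\tanh(a/n)$, which increases to $\Lambda(0.8)\approx1.37$.

## 7. Conclusion

For inclusions with a $c$-contractive forward–backward operator, the optimal dimension-free energy constant of local predefined-time methods is $\operatorname{artanh}(c)/c$. Scalar rescalings of the forward–backward flow cannot do better than $1/(1-c^2)$. Anchoring closes this gap, and randomization, higher derivatives or a fixed number of parallel probes give no further gain.

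We have not determined the optimal constant in a fixed low dimension, or its exact value for prescribed parameters with $-L<\eta_G<L$.
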